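# Minimax Rates for Large Dynamic Networks that Rewire over Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a time-varying Granger causal network can be recovered from $T$ observations at $N$ nodes. Each node has boundedly many parents at any one time, but may change them arbitrarily often, subject to a bound on the total variation of its coefficients. Neither stationarity nor stability is assumed. Let $n\asymp T/\log(NT)$, and let $\Lambda$ bound the local power of the series. We construct estimators with risk of order $(\Lambda/n^2)^{1/3}$ for the conditional means and $n^{-2/3}+\sqrt\Lambda/n$ for the network itself. For large networks we prove matching lower bounds, with no logarithmic gap. The first bound improves the risk theorem of Kang, Ganguly and Kolaczyk by a factor $T^{-1/3}$ and extends it to nearly exponentially many nodes. The second reflects a form of confounding: weak, rapidly rewiring edges can hide a strong edge for order $\sqrt\Lambda\log N$ time steps, although every node is observed.

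## 1 Introduction

Recordings from the brain, or from a financial market, consist of many time series whose interactions change during the period of observation. Some changes are abrupt and others gradual. In a large system the interacting partners may change as well, a phenomenon we call rewiring. This paper asks how well such a dynamic network can be estimated.

Our starting point is the work of Kang, Ganguly and Kolaczyk (2017), who describe the network by a vector autoregression with time-varying coefficients and fit it by penalized recursive partitioning. Their Theorem 3.3 is the guarantee for the complete procedure. For coefficients of bounded variation and a fixed number of nodes, it bounds a Hellinger risk by

$$\mathcal O\big((\Lambda_0\log^2T/T)^{1/3}\big),\tag{1}$$

where $T\Lambda_0$ is the largest eigenvalue of the Gram matrix of the regressors. The bound concerns fitted distributions rather than edges, it does not track the size of the network, and it comes with no lower bound.

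Several lines of work bear on these points. For one directly observed function of bounded variation, the optimal rate is $T^{-2/3}$ (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). For locally stationary scalar autoregressions, Dahlhaus et al. (1999) obtain Besov rates up to a logarithm, and Moulines et al. (2005) obtain minimax rates under Lipschitz conditions. In high dimensions, Ding et al. (2017) allow changing supports but need smooth, stable dynamics, and Bodelet et al. (2026) also impose a stability margin. Wang et al. (2019) treat piecewise stable models. Klopp and Pensky (2015) study sparse varying coefficients with independent data and a fixed active set. Andrews and Li (2024) permit unit roots in a scalar model with a smooth coefficient.

The closest prediction bounds come from online learning. Building on Baby and Wang (2021), Zhang et al. (2025) obtain average regret $\mathcal O(dT^{-2/3}\log T)$ for least squares with $d$ regressors, bounded data and bounded total variation. Li et al. (2026) study the dependence on $d$ further. Thus the exponent $2/3$ is known for prediction in fixed dimension. These results do not give recovery of the coefficients.

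Our main contribution is to find the minimax risk jointly in $T$, $N$ and $\Lambda$, both for prediction and for the network. To our knowledge neither rate was known. There are three conclusions.

(i) Rewiring divides the sample size by $\log N$. Even for stable processes the rate is $(\log N/T)^{2/3}$. In sparse additive regression, by contrast, variable selection adds only a term of order $\log N/T$ (Raskutti et al., 2012).

(ii) The network can be estimated at this rate as long as $\Lambda\lesssim (T/\log N)^{2/3}$. No restricted eigenvalue or irrepresentable condition is needed, and $\Lambda$ may be unknown.

(iii) Beyond that threshold the rate is $\sqrt\Lambda\log N/T$, because rewiring among observed nodes can imitate an unobserved common cause.

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendix.

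## 2 Multi-scale dynamic network models with rewiring

### 2.1 Time-varying vector autoregressive models

Let $N,T\ge2$. We observe

$$X_t=\sum_{\ell=1}^p\Theta_t^{(\ell)}X_{t-\ell}+\epsilon_t=\Theta_tZ_t+\epsilon_t,\qquad t=1,\dots,T.\tag{2}$$

Here $Z_t=(X_{t-1}',\dots,X_{t-p}')'$ has dimension $d=Np$, the coefficients are deterministic, and the $\epsilon_t$ are independent $\mathcal N(0,I_N)$ vectors. The initial value $Z_1$ is observed and is independent of the innovations. Let $\mathcal F_t$ be the history up to time $t$, and let $\theta_t(u)$ be row $u$ of $\Theta_t$. An edge $v\to u$ is present at time $t$ if $\Theta_t^{(\ell)}(u,v)\ne0$ for some $\ell$. The *restricted* model of Kang et al. has no self-loops. Our upper bounds allow self-loops, and our lower bounds do not use them.

An *array* is a sequence $b=(b_t)$ of vectors indexed by a time interval. We write $|b_t|_0,|b_t|_1,|b_t|_2$ for the support size and norms of one vector, and $\|b\|_1,\|b\|_2$ for the entrywise norms of the array. Taking $b$ to be zero before its first time, put

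$$\|b\|_V=\sum_t|b_t-b_{t-1}|_1,\qquad \mathcal K(s,C)=\{b:\ \max_t|b_t|_0\le s,\ \|b\|_V\le C\}.$$

Note that $\sum_a\max_t|b_{ta}|\le\|b\|_V$.

**Assumption 1.** For some $s\ge1$ and $C\ge1$, we have $\theta(u)\in\mathcal K(s,C)$ for every node $u$.

This restricts neither the number of change points, nor their spacing, nor the number of different parents that a node has over time. For fixed $N$ it covers all bounded coefficients of bounded variation, on taking $s=d$.

Set $L=\lceil\log(NT)\rceil$ and $n=T/L$. The *local power* of the data is

$$\hat\Lambda=\max_v\max_{|I|\le L}\frac1L\sum_{t\in I}X_t(v)^2,$$

where $I$ ranges over subintervals of $\{1-p,\dots,T\}$. For every interval $I$ and coordinate $a$, it follows that

$$\sum_{t\in I}Z_{ta}^2\le\hat\Lambda(|I|+L).\tag{3}$$

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $p,s,C$.

### 2.2 Network inference

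**Conditional means.** We give each coefficient its own partition of time. Let $\mathcal B$ be the set of arrays with $|b_t|_0\le s$ and entries in $T^{-1}\mathbb Z\cap[-C-1,C+1]$. Let $J(b)$ count the pairs $(t,a)$ with $b_{ta}\ne b_{t-1,a}$. With $\lambda=\log\{2(2C+3)dT^2\}$, define

$$\tilde\theta(u)=\arg\min_{b\in\mathcal B}\Big\{\sum_t(X_t(u)-Z_t'b_t)^2+4\lambda J(b)\Big\}.\tag{4}$$

**The network.** Here we first remove the predictable part of each series, and then estimate impulse responses from the residuals. This follows the partialling-out principle of Robinson (1988) and Chernozhukov et al. (2018), with direct multi-step forecasts as in Jordà (2005).

Let $F_t$ be the companion matrix, so that $Z_{t+1}=F_tZ_t+(\epsilon_t',0)'$. For $0\le j\le p$ and $t>j$, iterating (2) gives

$$X_t=B_{t,j}Z_{t-j}+\xi_{t,j},\qquad B_{t,j}=\Theta_tF_{t-1}\cdots F_{t-j},\qquad \xi_{t,j}=\sum_{i=0}^j\Psi_{t,i}\epsilon_{t-i}.\tag{5}$$

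Here $\Psi_{t,0}=I$, and $\Psi_{t,i}$ consists of the first $N$ columns of $B_{t,i-1}$. Comparing coefficients of $\epsilon_{t-j}$ in (2) shows that, for $1\le j\le p$,

$$\Theta_t^{(j)}=\Psi_{t,j}-\sum_{\ell=1}^{j-1}\Theta_t^{(\ell)}\Psi_{t-\ell,j-\ell}.\tag{6}$$

The procedure uses the constants

$$s_1=s^{p+1},\qquad C_1=(2C)^{p+1},\qquad\kappa=(p+1)C_1^2,\qquad C_2=(1+\kappa)(1+C_1).$$

*Step 1: forecast.* Let $\mathcal G=\{\beta\in(T^{-2}\mathbb Z)^d:|\beta|_0\le s_1,\ |\beta|_1\le C_1\}$. For each node $u$ and each $0\le j\le p$, let $w_t$ be uniform on $\mathcal G$ for $j<t\le2j+1$, and put

$$w_{t+j+1}(\beta)=\Big(1-\frac1T\Big)\frac{w_t(\beta)\,e^{-(X_t(u)-\beta'Z_{t-j})^2/(4\kappa)}}{\sum_{\tilde\beta}w_t(\tilde\beta)\,e^{-(X_t(u)-\tilde\beta'Z_{t-j})^2/(4\kappa)}}+\frac1{T|\mathcal G|}.$$

This is the fixed-share update of Herbster and Warmuth (1998). The residual $R_{t,j}(u)$ is $X_t(u)$ minus the smallest median of $\beta'Z_{t-j}$ under $w_t$.

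*Step 2: form bounded products.* For each $u$, each $1\le j\le p$ and $t>j$, define $G_t\in\mathbb R^{N+1}$ by

$$G_t(0)=e^{-1/2}\cos R_{t,j}(u),\qquad G_t(v)=\sin R_{t,j}(u)\,\sin R_{t-j,0}(v),\quad 1\le v\le N.$$

Bounded functions are used because forecast errors can be very large just after a change point.

*Step 3: smooth.* Let $\hat\mu$ minimize $\|G-b\|_2$ over arrays $b\in\mathcal K(s_1+1,C_2)$ with entries in $T^{-1}\mathbb Z$. Put

$$\hat\Psi_{t,j}(u,v)=\operatorname{arsinh}\frac{\hat\mu_t(v)}{\max\{\hat\mu_t(0),e^{-(1+\kappa)/2}\}}.$$

*Step 4: invert.* For $t>j$, define $\hat\Theta^{(j)}_t$ recursively by substituting estimates in (6). For $t\le j$, set it to zero. Denote the rows of $\hat\Theta_t$ by $\hat\theta_t(u)$.

### 2.3 Implementation

Problem (4) is solved by dynamic programming over $t$, with state $b_t$. Step 3 is solved in the same way, after adding to the state the variation used so far. These state spaces and $\mathcal G$ have size polynomial in $NT$ when $p,s,C$ are fixed. Both estimators therefore need polynomially many operations, although the degree is large. Neither uses a bound on $\hat\Lambda$.

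## 3 Theoretical properties

For an estimator $\check\theta$ and a node $u$, consider the losses

$$\mathcal L_{\rm pred}(\check\theta,u)=\frac1T\sum_t\{Z_t'(\check\theta_t(u)-\theta_t(u))\}^2,\qquad \mathcal L_{\rm net}(\check\theta,u)=\frac1T\sum_t|\check\theta_t(u)-\theta_t(u)|_2^2.$$

The normalized Hellinger loss behind (1) equals $2T^{-1}(1-e^{-T\mathcal L_{\rm pred}/8})$. It saturates at $2/T$ and is at most $\mathcal L_{\rm pred}/4$, so we work with the more demanding loss $\mathcal L_{\rm pred}$.

### 3.1 Risk analysis for prediction

**Theorem 3.1.** *Under Assumption 1, for each $u$ there is a random variable $\zeta$ with $\mathbb Ee^\zeta\le2$ such that, simultaneously for $\eta\in\{1/T,2/T,\dots,1\}$,*

$$T\mathcal L_{\rm pred}(\tilde\theta,u)\le2\eta\sum_{t,a}Z_{ta}^2\min\{|\theta_{ta}(u)|,\eta\}+\frac{8C\lambda}\eta+8\zeta.\tag{7}$$

*When $n\ge1$, this has two consequences.*

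*(a) In the restricted model with $N$ fixed, whenever $1\le\Lambda_0\le T^2$,*

$$\mathcal L_{\rm pred}(\tilde\theta,u)\le\mathcal O\big((\Lambda_0\log^2T/T^2)^{1/3}\big)+8\zeta/T.$$

*(b) For any $N$, if $\mathbb E\hat\Lambda\le\Lambda$ and $1\le\Lambda\le n^2$, then $\mathbb E\mathcal L_{\rm pred}(\tilde\theta,u)\lesssim(\Lambda/n^2)^{1/3}$.*

Part (a) is smaller than (1) by the factor $T^{-1/3}$. The proof does not condition on the regressors, so it permits feedback between nodes.

### 3.2 Risk analysis for the network

The next result is our principal upper bound.

**Theorem 3.2.** *Under Assumption 1, with probability at least $1-1/T$,*

$$\max_u\mathcal L_{\rm net}(\hat\theta,u)\lesssim n^{-2/3}+\frac{\sqrt{\hat\Lambda}}n.$$

*If $\mathbb E\hat\Lambda\le\Lambda$, then $\mathbb E\max_u\mathcal L_{\rm net}(\hat\theta,u)\lesssim n^{-2/3}+\sqrt\Lambda/n$.*

The ratio $\Lambda/n^2$ enters here with exponent $1/2$, against $1/3$ for prediction. The gain arises because the bias in Step 2 is of second order in the forecast errors.

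### 3.3 Minimax optimality

Let $\mathcal M(\Lambda)$ be the class of models satisfying Assumption 1 with $Z_1=0$ and $\mathbb E\hat\Lambda\le\Lambda$. For a class $\mathcal M$ and either loss, the minimax risk is

$$\mathcal R(\mathcal M)=\inf_{\check\theta}\sup_{\mathcal M}\max_u\mathbb E\mathcal L(\check\theta,u).$$

**Assumption 2.** We have $s\ge2$, $C\ge4$, and $N\ge T^\gamma$ for a fixed $\gamma>0$. Moreover, $n$ exceeds a sufficiently large constant.

Constants may now depend on $\gamma$ as well, and $n\asymp T/\log N$.

**Theorem 3.3.** *Let Assumption 2 hold and let $12\le\Lambda\le n^2$. Then*

$$\mathcal R_{\rm pred}(\mathcal M(\Lambda))\asymp\Big(\frac{\Lambda\log^2N}{T^2}\Big)^{1/3}.$$

*If also $\Lambda\le\max(N,n^{2/3})$, then*

$$\mathcal R_{\rm net}(\mathcal M(\Lambda))\asymp\Big(\frac{\log N}T\Big)^{2/3}+\frac{\sqrt\Lambda\,\log N}T.$$

*Both statements remain true in the restricted model.*

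The additional condition is automatic when $N\ge T^2$. At $\Lambda=n^2$ both risks are of constant order, so for such $N$ the theorem covers the whole range up to the failure of consistency.

The lower bound behind the last term concerns the topology of the network. We exhibit an edge of strength at least $2/\sqrt5$, lasting for order $\sqrt\Lambda\log N$ steps, whose presence cannot be tested consistently.

The results can also be expressed through the dynamics. Fix $0<\varrho\le1$ and $\Gamma\ge2\varrho^{-p}$. Let $\mathcal S(\varrho)$ contain the models satisfying Assumption 1 with $Z_1=0$ for which every product $F_t\cdots F_{t-k+1}$ has absolute row sums at most $\Gamma\varrho^k$. The class $\mathcal S(1)$ allows unit roots.

**Corollary 3.4.** *Let Assumption 2 hold, with constants allowed to depend on $\varrho$ and $\Gamma$.*

*(a) If $\varrho<1$, both minimax risks over $\mathcal S(\varrho)$ are of exact order $(\log N/T)^{2/3}$.*

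*(b) If $T\le N\le T^{\gamma'}$ for a fixed $\gamma'$, then, with constants depending also on $\gamma'$,*

$$T^{-1/2}\log T\lesssim\mathcal R_{\rm net}(\mathcal S(1))\lesssim T^{-1/2}\log^{3/2}T.$$

Allowing unit roots therefore changes the exponent for network recovery from $2/3$ to $1/2$.

## 4 Conclusion

We have obtained the minimax rates for predicting, and for recovering, a large sparse network that rewires over time. Several limits remain. The upper bounds hold for every $N$, but we prove optimality only when $N$ grows at least polynomially in $T$. Optimality of the term $\sqrt\Lambda\log N/T$ is open when $\Lambda>\max(N,n^{2/3})$. The dependence on $p,s,C$ has not been optimized, and Step 2 uses Gaussian innovations of known variance. Finally, a practical implementation would need a substitute for the enumeration of sparse vectors, and we report no numerical results.

## References

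Adamskiy, D., Koolen, W. M., Chernov, A. and Vovk, V. (2016) A closer look at adaptive regret. *J. Mach. Learn. Res.*, **17**.

Andrews, D. W. K. and Li, M. (2024) Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.

Baby, D. and Wang, Y.-X. (2021) Optimal dynamic regret in exp-concave online learning. In *Proc. COLT*.

Baby, D., Zhao, X. and Wang, Y.-X. (2021) An optimal reduction of TV-denoising to adaptive online learning. In *Proc. AISTATS*.

Bodelet, J., La Vecchia, D., Lederer, J. and Chén, O. Y. (2026) Local inference for high-dimensional time series. arXiv:2611.09676.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018) Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, **21**, C1–C68.

Dahlhaus, R., Neumann, M. H. and von Sachs, R. (1999) Nonlinear wavelet estimation of time-varying autoregressive processes. *Bernoulli*, **5**, 873–906.

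Ding, X., Qiu, Z. and Chen, X. (2017) Sparse transition matrix estimation for high-dimensional and locally stationary vector autoregressive models. *Electron. J. Statist.*, **11**, 3871–3902.

Donoho, D. L. and Johnstone, I. M. (1998) Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

Han, T. S. and Verdú, S. (1993) Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, **39**, 752–772.

Herbster, M. and Warmuth, M. K. (1998) Tracking the best expert. *Mach. Learn.*, **32**, 151–178.

Jordà, Ò. (2005) Estimation and inference of impulse responses by local projections. *Am. Econ. Rev.*, **95**, 161–182.

Kang, X., Ganguly, A. and Kolaczyk, E. D. (2017) Dynamic networks with multi-scale temporal structure. arXiv:1712.08586.

Klopp, O. and Pensky, M. (2015) Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.*, **43**, 1273–1299.

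Kolaczyk, E. D. and Nowak, R. D. (2005) Multiscale generalised linear models for nonparametric function estimation. *Biometrika*, **92**, 119–133.

Li, Y., Wu, W., Zhang, H. et al. (2026) Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

Mammen, E. and van de Geer, S. (1997) Locally adaptive regression splines. *Ann. Statist.*, **25**, 387–413.

Moulines, E., Priouret, P. and Roueff, F. (2005) On recursive estimation for time varying autoregressive processes. *Ann. Statist.*, **33**, 2610–2654.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012) Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.*, **13**, 389–427.

Wang, D., Yu, Y., Rinaldo, A. and Willett, R. (2019) Localizing changes in high-dimensional vector autoregressive processes. arXiv:1909.06359.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, **36**, 646–664.

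Wyner, A. D. (1975) The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, **21**, 163–179.

Zhang, Y.-J., Zhao, P. and Sugiyama, M. (2025) Non-stationary online learning for curved losses: improved dynamic regret via mixability. arXiv:2506.10616.

## 5 Appendix

### 5.1 Proof of Theorem 3.1

We combine a complexity-penalty argument, as in Kolaczyk and Nowak (2005), with random rounding in the manner of Maurey's empirical method. Write $1_{a,I}$ for the array that equals one in coordinate $a$ on the interval $I$, and zero elsewhere.

**Lemma 5.1.** *Let $b$ be an array.*

*(a) We can write $b=\sum_ic_i1_{a_i,I_i}$ with $\sum_i|c_i|\le\|b\|_V$ and $\sum_i|c_i||I_i|=\|b\|_1$.*

*(b) Let $\eta>0$ and $b^*_{ta}=\eta\lfloor b_{ta}/\eta+U_a\rfloor$, where the $U_a$ are independent and uniform on $[0,1)$. Then $b^*$ vanishes wherever $b$ does, $|b^*_{ta}-b_{ta}|\le\eta$, and*

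$$\mathbb E_Ub^*=b,\qquad\operatorname{Var}_Ub^*_{ta}\le\eta\min(|b_{ta}|,\eta),\qquad\mathbb E_U\|b^*\|_V=\|b\|_V.$$

*Proof.* (a) If $b\ge0$, write $b_{ta}=\int_0^\infty1\{b_{ta}>y\}\,dy$ and split each level set into maximal intervals. Each interval begins at an upcrossing of $y$. The number of upcrossings integrates to the sum of the positive increments, and the total length integrates to $\|b\|_1$. In general, treat $b^+$ and $b^-$ separately and use $\|b^+\|_V+\|b^-\|_V=\|b\|_V$.

(b) The variable $\lfloor x+U\rfloor$ has mean $x$ and variance $\phi(1-\phi)\le\min(|x|,1)$, where $\phi$ is the fractional part of $x$. It is nondecreasing in $x$, so $\mathbb E|\lfloor x+U\rfloor-\lfloor y+U\rfloor|=|x-y|$. ∎

*Proof of the theorem.* Fix $u$. Write $\epsilon=(\epsilon_t(u))_t$ and $f_b=(Z_t'(b_t-\theta_t(u)))_t$.

An element of $\mathcal B$ is determined by the time, coordinate and new value at each of its jumps. There are at most $e^\lambda/2$ such triples, so $\sum_be^{-\lambda J(b)}\le2$. Each $f_b$ is predictable, and hence $\exp\{\frac12\langle\epsilon,f_b\rangle-\frac18\|f_b\|_2^2\}$ has mean one. Therefore

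$$\zeta=\log\sum_{b\in\mathcal B}\exp\{\tfrac12\langle\epsilon,f_b\rangle-\tfrac18\|f_b\|_2^2-\lambda J(b)\}$$

satisfies $\mathbb Ee^\zeta\le2$. For all $b\in\mathcal B$ we have $2\langle\epsilon,f_b\rangle\le\frac12\|f_b\|_2^2+4\lambda J(b)+4\zeta$. Apply this at $\tilde\theta$ and compare the criterion (4) at $\tilde\theta$ and at any $b^*\in\mathcal B$. The result is

$$\tfrac12\|f_{\tilde\theta}\|_2^2\le\|f_{b^*}\|_2^2-2\langle\epsilon,f_{b^*}\rangle+4\lambda J(b^*)+4\zeta.$$

Take $b^*$ to be the rounding of $\theta(u)$ in Lemma 5.1(b), which lies in $\mathcal B$. Average over $U$ with the data fixed. The linear term vanishes, the variances of different coordinates add, and $\mathbb E_UJ(b^*)\le\mathbb E_U\|b^*\|_V/\eta\le C/\eta$. This proves (7).

For (a), the first term of (7) is at most $2\eta^2dT\Lambda_0$. Take $\eta$ to be the smallest grid point not below $(n\Lambda_0)^{-1/3}\in[1/T,1]$.

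For (b), the array $\min(|\theta(u)|,\eta)$ has $\|\cdot\|_1\le sT\eta$ and $\|\cdot\|_V\le C$. By Lemma 5.1(a) and (3), the first term of (7) is at most $2\eta\hat\Lambda(sT\eta+CL)$. Take $\eta$ to be the smallest grid point not below $(n\Lambda)^{-1/3}\in[1/n,1]$. Since $L\le T\eta$, $\lambda\lesssim L$ and $\mathbb E\zeta\le\log2$,

$$\mathbb E\mathcal L_{\rm pred}(\tilde\theta,u)\lesssim\Lambda\eta^2+(n\eta)^{-1}\lesssim(\Lambda/n^2)^{1/3}.\qquad∎$$

### 5.2 Proof of Theorem 3.2

By construction, the rows of $\hat\Psi$ and $\hat\Theta$ have bounded $\ell_1$ norms. The loss is thus always bounded by a constant. It suffices to prove the probability statement, and that statement is trivial on the event $\hat\Lambda>T^2$. Put

$$A=(\hat\Lambda L^2)^{1/3},\qquad \mathrm{TV}(b;I)=\sum_{t:\ t-1,\,t\in I}|b_t-b_{t-1}|_1.$$

**Lemma 5.2.** *For $0\le j\le p$, every row of $(B_{t,j})_{t>j}$ and of $(\Psi_{t,j})_{t>j}$ belongs to $\mathcal K(s_1,C_1)$. The variance $\sigma_t^2$ of $\xi_{t,j}(u)$ is at most $\kappa$, and the sum of its absolute increments is at most $2\kappa$.*

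*Proof.* Every row of $(F_t)$ belongs to $\mathcal K(s,C)$. Shifting an array, or restricting it to a subinterval, preserves membership. Let $b\in\mathcal K(s',C')$ and write

$$b_t'F_t-b_{t-1}'F_{t-1}=(b_t-b_{t-1})'F_t+b_{t-1}'(F_t-F_{t-1}).$$

The $\ell_1$ norms of these increments sum to at most $C'C+C\sum_a\max_t|b_{ta}|\le2CC'$. Thus $(b_t'F_t)\in\mathcal K(ss',2CC')$. The first claim follows by induction from $B_{t,j}=B_{t,j-1}F_{t-j}$. The second follows from $\sigma_t^2=1+\sum_{i=1}^j|\Psi_{t,i}(u)|_2^2$. ∎

By (5), we can write $R_{t,j}(u)=\xi_{t,j}(u)+e_{t,j}(u)$. The forecast error $e_{t,j}(u)$ is $\mathcal F_{t-j-1}$-measurable, whereas $\xi_{t,j}$ is independent of $\mathcal F_{t-j-1}$. For real $x$, write $\bar x=\min(|x|,1)$.

The next lemma adapts the interval guarantee for fixed share (Adamskiy et al., 2016), and its use under bounded variation (Baby et al., 2021), to unbounded data.

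**Lemma 5.3.** *With probability at least $1-1/(2T)$, either $\hat\Lambda>T^2$, or for all $u$, all $0\le j\le p$ and all intervals $I\subset(j,T]$,*

$$\sum_{t\in I}\bar e_{t,j}(u)^2\lesssim L+A|I|^{1/3}\,\mathrm{TV}(B_{\cdot,j}(u);I)^{2/3}.\tag{8}$$

*Proof.* Suppress $u$ and $j$, and define

$$D_t(\beta)=(\beta-B_t)'Z_{t-j},\qquad g_t(\beta)=\exp\frac{2\xi_tD_t(\beta)-D_t(\beta)^2}{4\kappa},\qquad m_t=\sum_\beta w_t(\beta)g_t(\beta).$$

Both $w_t$ and $D_t$ are $\mathcal F_{t-j-1}$-measurable. Since $\sigma_t^2\le\kappa$, the conditional mean of $g_t(\beta)$ is at most $e^{-D_t(\beta)^2/(8\kappa)}$. Now $-e_t$ is a median of $D_t$ under $w_t$, so at least half of the weight has $|D_t|\ge|e_t|$. Consequently

$$\mathbb E(m_t\mid\mathcal F_{t-j-1})\le\tfrac12+\tfrac12e^{-e_t^2/(8\kappa)}\le e^{-\bar e_t^2/(32\kappa)}.$$

Let $P$ be the intersection of an interval with a residue class modulo $j+1$. By successive conditioning, both

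$$\prod_{t\in P}m_te^{\bar e_t^2/(32\kappa)}\qquad\text{and}\qquad\prod_{t\in P}\exp\Big\{-\frac{\xi_tD_t(\beta)}{2\kappa}-\frac{D_t(\beta)^2}{8\kappa}\Big\}$$

have mean at most one. We have $\log|\mathcal G|\lesssim L$. Markov's inequality and a union bound over $(u,j,P,\beta)$ therefore show that, with probability at least $1-1/(2T)$, all these products are at most $e^x$, for some $x\lesssim L$.

The update in Step 1 gives

$$w_t(\beta)\ge\frac1{T|\mathcal G|},\qquad w_{t+j+1}(\beta)\ge\Big(1-\frac1T\Big)\frac{w_t(\beta)g_t(\beta)}{m_t}.$$

Weights are at most one and $(1-1/T)^T\ge1/4$, so $\prod_Pm_t\ge(4T|\mathcal G|)^{-1}\prod_Pg_t(\beta)$. Combining this with the two bounds on products yields

$$\frac1{32\kappa}\sum_P\bar e_t^2\le2x+\log(4T|\mathcal G|)+\frac3{8\kappa}\sum_PD_t(\beta)^2.$$

Summing over residue classes, we get $\sum_{I'}\bar e_t^2\lesssim L+\sum_{I'}D_t(\beta)^2$ for every interval $I'$ and every $\beta\in\mathcal G$.

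Choose $\beta$ by rounding the first value of $B_t$ on $I'$ towards zero. Minkowski's inequality over coordinates, together with (3), gives

$$\sum_{I'}D_t(\beta)^2\le\hat\Lambda(|I'|+L)\{\mathrm{TV}(B;I')+s_1T^{-2}\}^2.$$

Now let $V=\mathrm{TV}(B;I)$ and $m=\max\{1,(\hat\Lambda|I|V^2/L)^{1/3}\}$. It suffices to show that $\sum_I\bar e_t^2\lesssim mL$. This is immediate if $|I|\le mL$. Otherwise, cut $I$ whenever the cumulative variation reaches a new multiple of $V/m$, making no cut if $V=0$. There are at most $m+1$ pieces, each with internal variation at most $V/m$. Summing over the pieces and using $\hat\Lambda\le T^2$, we obtain

$$\sum_I\bar e_t^2\lesssim mL+\hat\Lambda|I|(V^2/m^2+T^{-4})\lesssim mL.\qquad∎$$

Fix $u$ and $1\le j\le p$. The target of Step 3 is the array

$$\mu_t(0)=e^{-(1+\sigma_t^2)/2},\qquad\mu_t(v)=\mu_t(0)\sinh\Psi_{t,j}(u,v).$$

Put $\psi_v=\max_t|\Psi_{t,j}(u,v)|$, so that $\sum_v\psi_v\le C_1$. On the convex set $\{(x,y):y^2\le x\}$, the function $e^{-(1+x)/2}\sinh y$ has derivative in $y$ bounded by $1$, and derivative in $x$ bounded in absolute value by $|y|/2$. Lemma 5.2 then gives $\|\mu\|_V\le1+\kappa+C_1+C_1\kappa=C_2$. Hence $\mu\in\mathcal K(s_1+1,C_2)$.

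Decompose $G=\mu+W+r$, where $W_t=G_t-\mathbb E(G_t\mid\mathcal F_{t-j-1})$. Define

$$V_0(I)=\mathrm{TV}(B_{\cdot,j}(u);I),\qquad V_v(I)=\mathrm{TV}(\theta_{\cdot-j}(v);I),$$

and let $S(0,I)=V_0(I)$ and $S(v,I)=V_0(I)+\psi_vV_v(I)$ for $v\ge1$.

**Lemma 5.4.** *With probability at least $1-1/T$, either $\hat\Lambda>T^2$, or for all $u,j$, all $0\le v\le N$ and all intervals $I$,*

$$\Big|\sum_{t\in I}W_t(v)\Big|\lesssim\sqrt{L|I|},\qquad\sum_{t\in I}|r_t(v)|\lesssim\sqrt{L|I|}+A\{|I|\,S(v,I)\}^{1/3}.\tag{9}$$

*Proof.* Along each residue class modulo $j+1$, the $W_t(v)$ are bounded martingale differences. The Azuma–Hoeffding inequality and a union bound give the first claim, with probability at least $1-1/(2T)$.

For the second, abbreviate $e_t=e_{t,j}(u)$, $f_t=e_{t-j,0}(v)$ and $\Psi=\Psi_{t,j}(u,v)$. Both errors are $\mathcal F_{t-j-1}$-measurable. The pair $(\xi_{t,j}(u),\epsilon_{t-j}(v))$ is independent of $\mathcal F_{t-j-1}$ and is centred Gaussian, with variances $\sigma_t^2$ and $1$ and covariance $\Psi$. Using $2\sin x\sin y=\cos(x-y)-\cos(x+y)$, we find

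$$\mathbb E(G_t(v)\mid\mathcal F_{t-j-1})=\mu_t(0)\{\sinh\Psi\cos e_t\cos f_t+\cosh\Psi\sin e_t\sin f_t\}.$$

Similarly, $\mathbb E(G_t(0)\mid\mathcal F_{t-j-1})=\mu_t(0)\cos e_t$. It follows that

$$|r_t(0)|\lesssim\bar e_t^2,\qquad|r_t(v)|\lesssim\bar e_t\bar f_t+\bar e_t^2+\psi_v\bar f_t^2.$$

On the event of Lemma 5.3, each of $\sum_I\bar e_t^2$ and $\sum_I\bar f_t^2$ satisfies (8) and is also at most $|I|$. Apply the Cauchy–Schwarz inequality to $\sum_I\bar e_t\bar f_t$. If $L$ is the larger term of (8) for either factor, bound the other factor by $|I|$. Otherwise use (8) for both. This gives

$$\sum_I\bar e_t\bar f_t\lesssim\sqrt{L|I|}+A\{|I|\,V_0(I)V_v(I)\}^{1/3}.$$

The same argument applies to $\sum_I\bar e_t^2$ and $\sum_I\bar f_t^2$, with $V_0V_v$ replaced by $V_0^2$ and $V_v^2$ respectively. Since $V_0$, $V_v$ and $\psi_v$ are bounded, each of $V_0V_v$, $V_0^2$ and $\psi_v^3V_v^2$ is $\lesssim S(v,I)$. ∎

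At any given time, some of the $N$ coordinates of $G$ may be badly biased. The following lemma shows that a sparse array of bounded variation cannot follow enough of them to matter.

**Lemma 5.5.** *If (9) holds, then every $\Delta\in\mathcal K(2s_1+2,2C_2)$ satisfies*

$$|\langle G-\mu,\Delta\rangle|\lesssim L^{1/2}T^{1/4}\|\Delta\|_2^{1/2}+A\|\Delta\|_2^{2/3}.$$

*Proof.* By Lemma 5.1(a) and the Cauchy–Schwarz inequality,

$$|\langle W,\Delta\rangle|\lesssim\sum_i|c_i|\sqrt{L|I_i|}\lesssim(L\|\Delta\|_1)^{1/2}.$$

For $r$ we use a different decomposition. In each coordinate $v$, start an interval at the first uncovered time at which $\Delta_t(v)\ne0$, and let $y$ be the absolute value there. Extend the interval as long as $y/2\le|\Delta_t(v)|\le2y$, and then repeat. This produces triples $(v_i,I_i,y_i)$ that cover the support of $\Delta$ exactly.

An interval ends either at time $T$ or just before a displacement of at least $y_i/2$ from its first value. Hence

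$$\sum_iy_i\le3\|\Delta\|_V,\qquad\sum_iy_i|I_i|\le2\|\Delta\|_1,\qquad\sum_iy_i^2|I_i|\le4\|\Delta\|_2^2.$$

Each time belongs to at most $2s_1+2$ intervals, and intervals in the same coordinate are disjoint. Thus

$$\sum_iS(v_i,I_i)\le(2s_1+2)C_1+C\sum_v\psi_v\lesssim1.$$

By (9) and the inequalities of Cauchy–Schwarz and Hölder,

$$|\langle r,\Delta\rangle|\lesssim\sum_iy_i\sqrt{L|I_i|}+A\sum_i(y_i^2|I_i|)^{1/3}y_i^{1/3}S(v_i,I_i)^{1/3}\lesssim(L\|\Delta\|_1)^{1/2}+A\|\Delta\|_2^{2/3}.$$

Finally, sparsity gives $\|\Delta\|_1\lesssim\sqrt T\|\Delta\|_2$. ∎

*Proof of the theorem.* Suppose that (9) holds. By Lemma 5.1(b) with $\eta=1/T$, some rounding $\mu^*$ of $\mu$ has $\|\mu^*\|_V\le C_2$ and is therefore feasible in Step 3. Let $\Delta=\hat\mu-\mu^*$. The least-squares property and Lemma 5.5 give

$$\|\Delta\|_2^2\le2\langle G-\mu^*,\Delta\rangle\lesssim1+L^{1/2}T^{1/4}\|\Delta\|_2^{1/2}+A\|\Delta\|_2^{2/3},$$

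where we used $|\langle\mu-\mu^*,\Delta\rangle|\le\|\Delta\|_1/T\le2C_2$. Solving this inequality, and noting that $\|\mu^*-\mu\|_2\lesssim1$, we obtain

$$\|\hat\mu-\mu\|_2^2\lesssim\delta^2:=L^{2/3}T^{1/3}+L\sqrt{\hat\Lambda}.$$

Write $\|b\|_*=(\sum_t|b_t|_1^2)^{1/2}$. The map in Step 3 is Lipschitz in $\ell_1$ on bounded sets, and it sends $\mu_t$ to $\Psi_{t,j}(u)$. By sparsity, $\|\hat\Psi_{\cdot,j}(u)-\Psi_{\cdot,j}(u)\|_*\lesssim\delta$ for all $u$ and $j$.

In (6), split the error of each product as $(\hat\Theta^{(\ell)}-\Theta^{(\ell)})\hat\Psi+\Theta^{(\ell)}(\hat\Psi-\Psi)$. The rows of $\hat\Psi$ have bounded $\ell_1$ norms, so row $u$ of the first term has norm $\lesssim\|\hat\Theta^{(\ell)}(u)-\Theta^{(\ell)}(u)\|_*$. By Minkowski's inequality, row $u$ of the second has norm

$$\lesssim\delta\sum_v\max_t|\Theta_t^{(\ell)}(u,v)|\le C\delta.$$

The times $t\le j$ contribute a constant. Induction on $j$ now gives $\|\hat\theta(u)-\theta(u)\|_*\lesssim\delta$ for every $u$. Since $\|\cdot\|_2\le\|\cdot\|_*$ and $\delta^2/T=n^{-2/3}+\sqrt{\hat\Lambda}/n$, the proof is complete. ∎

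### 5.3 Proof of Theorem 3.3

The upper bounds are Theorems 3.1(b) and 3.2. For the lower bounds we use only the first lag, no self-loops, and $Z_1=0$.

We first record a bound on the local power. Suppose that, at every node, the covariance matrix of at most $L$ consecutive observations has operator norm at most $\omega$. Then $\mathbb E\exp\{\sum_IX_t(v)^2/(4\omega)\}\le2^{L/2}$ for each window $I$. At most $NT$ windows need be considered, so Jensen's inequality gives

$$\mathbb E\hat\Lambda\le\frac{4\omega}L\Big\{\log(NT)+\frac L2\log2\Big\}\le6\omega.\tag{10}$$

**Driver nodes.** Reserve nodes 1 and 2. From the others form $K=\lfloor(N-2)/L\rfloor$ directed cycles of length $L$, and let any remaining nodes be white noise. Under Assumption 2, $K\ge N^{0.9}$ and $\log K\asymp L$. Label the nodes of cycle $k$ by $(k,i)$, with $i$ taken modulo $L$, and set

$$X_t(k,i)=\rho_tX_{t-1}(k,i-1)+\epsilon_t(k,i).$$

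For an integer $t_0\ge1$, let $\sigma^2=(4^{t_0}-1)/3$ and $\rho=(1-\sigma^{-2})^{1/2}$. Take $\rho_t=2$ for $t\le t_0$ and $\rho_t=\rho$ afterwards. These rows lie in $\mathcal K(1,4)$, and every driver has variance $\sigma^2$ from time $t_0$ onwards.

Unless stated otherwise, $t_0$ is the largest integer with $\sigma^2\le\Lambda/12$. Then $\sigma^2\ge\Lambda/60$, and $t_0\le T/4$ because $\Lambda\le T^2$ and $T$ is large.

Variables $X_t(k,i)$ with different values of $(k,\,i-t\bmod L)$ depend on disjoint sets of innovations. In each model below, any $L$ consecutive observations at a node are consequently independent, with variances at most $2\sigma^2$. By (10), $\mathbb E\hat\Lambda\le\Lambda$.

**First construction: the cost of rewiring.** Put

$$M=\lfloor(n\sigma^2)^{1/3}/4\rfloor,\qquad h=L\lfloor n/(2M)\rfloor,\qquad\alpha^2=\frac{\log K}{2\sigma^2h}.$$

Then $1\le M\le n/4$ and $T/4\le Mh\le T/2$. Also $M^2\alpha^2\le2M^3/(n\sigma^2)\le1/32$.

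Take $M$ consecutive blocks of length $h$, starting at time $t_0+1$. Draw $k_1,\dots,k_M$ independently and uniformly from $\{1,\dots,K\}$. On block $m$, set

$$X_t(1)=\alpha X_{t-1}(k_m,0)+\epsilon_t(1).$$

All other coefficients of nodes 1 and 2 are zero. The row of node 1 has variation at most $2M\alpha\le1$, so every realization lies in $\mathcal M(\Lambda)$.

Compare the law of the data given $k_m$ with the law in which the signal on block $m$ is removed. Their Kullback–Leibler divergence is $\alpha^2\sigma^2h/2=\frac14\log K$. This bounds the mutual information between $k_m$ and the data. By Fano's inequality, every estimate of $k_m$ is wrong with probability at least $3/4-\log2/\log K\ge1/2$.

For the network loss, estimate $k_m$ by the candidate array closest to $\check\theta(1)$ on the block. An error forces a squared distance of at least $\alpha^2h/2$ from the truth. The average risk is therefore $\gtrsim M\alpha^2h/T$. Using the construction with $t_0=1$, so that $\sigma=1$, we get

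$$\mathcal R_{\rm net}\gtrsim M\log K/T\asymp n^{-2/3}.\tag{11}$$

For prediction, return to the largest $t_0$ and divide each block into pieces of length $L$. For $k\ne k'$, the sum of $\{X_{t-1}(k,0)-X_{t-1}(k',0)\}^2$ over a piece is distributed as $2\sigma^2\chi^2_L$. Chernoff's bound gives $\mathbb P(\chi_L^2\le e^{-7}L)\le e^{-3L}$. By a union bound over pairs and pieces, with probability at least $3/4$ all candidate mean vectors on block $m$ are at squared distance at least $2e^{-7}\alpha^2\sigma^2h=e^{-7}\log K$ from one another.

Estimate $k_m$ by the candidate closest to the fitted values. With probability at least $1/4$, the separation holds and this estimate is wrong. In that case the squared prediction error on the block is at least $e^{-7}\log K/4$. Summing over blocks gives

$$\mathcal R_{\rm pred}\gtrsim M\log K/T\asymp(\Lambda/n^2)^{1/3}.$$

**Second construction: confounding by rewiring.** It remains to prove $\mathcal R_{\rm net}\gtrsim\sqrt\Lambda/n$. If $\Lambda\le n^{2/3}$ or $\Lambda<60$, this follows from (11). We may thus assume $60\le\Lambda\le N$, so that $\sigma^2\ge5$ and $\rho^2\ge4/5$.

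We let a random mean imitate noise, as in Wang et al. (2008). Here the imitation is achieved by the soft-covering argument of Wyner (1975) and Han and Verdú (1993), with the drivers serving as a random codebook.

Now put $M=\lfloor\sigma\rfloor$ and $h=\lfloor(\log N)/5\rfloor$. Then $h\le L$ and $Mh\le T/2$. Choose blocks and indices $k_m$ as before, and define

$$x_t(k)=\sigma^{-1}X_{t-1}(k,0),\qquad y_t(k)=\sigma^{-1}X_t(k,1).$$

For $t$ in block $m$, set $X_t(1)=x_t(k_m)+\epsilon_t(1)$, and consider the hypotheses

$$H_0:\ X_{t+1}(2)=y_t(k_m)+\epsilon_{t+1}(2),\qquad H_1:\ X_{t+1}(2)=\rho X_t(1)-y_t(k_m)+\epsilon_{t+1}(2).$$

All other coefficients of nodes 1 and 2 vanish. Each of these two rows has at most two nonzero entries at a time, and variation at most $2M/\sigma+2\rho\le4$. Every realization thus lies in $\mathcal M(\Lambda)$. The edge $1\to2$ is absent under $H_0$, and has strength $\rho$ for $Mh$ steps under $H_1$.

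The pair $(x_t(k),y_t(k))$ is bivariate normal with unit variances and correlation $\rho$. Under both hypotheses, therefore, $(X_t(1),X_{t+1}(2))$ has the same marginal law

$$Q=\mathcal N\left(0,\begin{pmatrix}2&\rho\\\rho&2\end{pmatrix}\right).$$

Under both, its conditional covariance given the drivers and the indices has determinant one.

Fix a hypothesis and a block. The vectors $c_k=(x_t(k),y_t(k))_{t\in\text{block}}$ are independent and identically distributed over $k$. Each consists of $h$ independent pairs, because $h\le L$. Let $f(z\mid c)$ be the density of the $h$ observed pairs when the selected vector is $c$, and let $q$ be the density of $Q^{\otimes h}$. Then $\mathbb Ef(z\mid c_1)=q(z)$, and

$$\mathbb E\int\frac{f(z\mid c_1)^2}{q(z)}\,dz=(4-\rho^2)^h.$$

To see this, note that for a scalar Gaussian pair with correlation $\tau$ the corresponding integral is $(1-\tau^2)^{-1}$. Passing to canonical variables shows that for Gaussian vectors it is the ratio of the determinants of the marginal and conditional covariances.

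Given the drivers, the block has density $\bar f=K^{-1}\sum_kf(\cdot\mid c_k)$. Independence over $k$ yields

$$\mathbb E\,\mathrm{KL}(\bar f\,\|\,q)\le\mathbb E\int\frac{(\bar f-q)^2}q\le\frac{4^h}K.$$

Let $P_0$ and $P_1$ be the laws of all the data, averaged over the indices. Let $P_*$ be the law in which the $Mh$ observed pairs are replaced by independent draws from $Q$, independent of everything else. This law is the same for both hypotheses. The blocks are independent given the drivers, so the chain rule gives

$$\mathrm{KL}(P_i\,\|\,P_*)\le M4^h/K\le N^{0.5+0.3-0.9}=N^{-0.1},\qquad i=0,1.$$

Dependence between the drivers in different blocks does not affect this sum of expectations. By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $\sqrt2\,N^{-0.05}\le1/2$.

For any estimate of the edge $1\to2$, the squared errors under the two hypotheses add to at least $Mh\rho^2/2$. Integrating against $\min(dP_0,dP_1)$ gives

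$$\mathcal R_{\rm net}\ge\frac{Mh\rho^2}{8T}\gtrsim\frac{\sqrt\Lambda\log N}T.$$

Together with (11), this proves the theorem. ∎

### 5.4 Proof of Corollary 3.4

(a) The moving-average representation gives

$$|\operatorname{Cov}(X_t(v),X_{t+k}(v))|\le\Gamma^2\varrho^k/(1-\varrho^2).$$

Hence (10) holds with $\omega=\Gamma^2/(1-\varrho)^2$, and Theorems 3.1(b) and 3.2 give the upper bounds. For the lower bounds, use the first construction with $\rho_t\equiv0$ and $\sigma=1$. Its companion products have absolute row sums at most one, and vanish when they have more than $p$ factors. These models therefore lie in $\mathcal S(\varrho)$.

(b) Every variance is at most $\Gamma^2T$, so (10) holds with $\omega=\Gamma^2TL$. Theorem 3.2 gives the upper bound.

For the lower bound, use the second construction with $t_0=\sigma^2=\lfloor T/4\rfloor$, taking $\rho_t=1$ for $t\le t_0$ and $\rho_t=(1-\sigma^{-2})^{1/2}$ afterwards. We again have $M\le\sqrt N$ and $Mh\le T/2$. Start the noiseless recursion from any state with entries in $[-1,1]$. Node 2 then stays in $[-2,2]$, and all other nodes stay in $[-1,1]$. The companion products thus have absolute row sums at most $2$, and the models lie in $\mathcal S(1)$. The same testing argument gives $\mathcal R_{\rm net}\gtrsim Mh/T\asymp T^{-1/2}\log T$. ∎
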